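\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}
\newcommand{\nom}{\pi^{\mathrm{nom}}}

\title{\LARGE\bf When making them answer pays off:\\ Public pre-commitments in General Lotto networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player in a General Lotto game may announce a binding allocation to some battlefields, which its opponents must then publicly match or abandon. Against a single opponent with the same valuations, this never helps the weaker player. How much can it help when there are more players? We study one announcer in an arbitrary network of pairwise General Lotto games with common valuations and complete information, and measure payoffs by the value won. Suppose there is one round of announcements, answered simultaneously. The largest factor by which the announcer can raise its payoff on a given graph is infinite exactly when a simple path with three edges starts at the announcer. Otherwise it lies between $d$ and $d+1$, where $d$ is the number of its opponents, and at the center of a star it equals $\max\{2,d\}$. In some networks, an announcer whose share of the total value would otherwise be negligible secures nearly one third of that value, and in the limit no network allows more. When its budget is negligible relative to each opponent's and the number of players is fixed, the same bound holds for any finite number of rounds. By contrast, committing to an arbitrary randomized allocation, with no public answers, at most doubles its payoff in any network.
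\end{abstract}

\section{Introduction}

In the Colonel Blotto game of Borel \cite{Borel}, two players spread limited budgets over several battlefields, and each battlefield goes to the larger force. Equilibrium play is typically randomized \cite{Roberson}. The same is true in the General Lotto game, where budgets bind only in expectation \cite{Hart,KR21}. Applications to security, elections and markets are surveyed in \cite{survey}.

Chandan, Paarporn and Marden \cite{CPM} asked whether a player can profit from giving up some of this unpredictability. In their model, a player publicly places a force on one battlefield. Its opponent either matches the force and takes the battlefield (\emph{calls}), or gives the battlefield up (\emph{folds}). They proved that a weaker player never gains in a two-player game. They also found instances in which it does gain when its opponent is engaged on a second front. Their explanation is that the announcement diverts the opponent's forces to that front.

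This paper identifies a different mechanism, which can be far stronger. Consider an attacker with enough resources for a serious attack on one of a hundred similar firms. It places a small, visible force on one asset of every firm. Each firm can easily match this force. But a firm that does so spends part of its budget in public, and may become the softest target for the attacker's reserve. If the small forces are chosen correctly, every firm prefers to give up the asset. The reserve is used once, yet it collects from all the firms. The attacker does not have to commit to the threat, because attacking the softest target is its best response.

We study this effect in networks of General Lotto games. Players are the vertices of a graph, and each edge is a front contested by its two endpoints. One player, the \emph{announcer}, pre-commits forces to battlefields on its own fronts. Its neighbors call or fold in public. All players then divide their remaining budgets among their fronts. The two settings of \cite{CPM} correspond to paths with one and two edges, with the announcer at one end.

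The closest later work is \cite{PCKAM}, which treats pre-commitments to several battlefields in two-player games, including games with asymmetric valuations. Concessions in the three-player game are studied in \cite{concession}. Transfers between players are studied in \cite{KR12,SM} and, on networks, in \cite{DBM}. To our knowledge, earlier work neither analyzes this protocol for an announcer with several opponents nor bounds the gain from announcing across networks.

The idea that a single threat can discipline many agents appears in other models \cite{JMS,KK,KM}; see also \cite{CHL} for a recent theory of divide-and-conquer with sequential attacks. We borrow from Segal \cite{Segal} and Winter \cite{Winter} the device of ranking agents so that compliance follows by iterated dominance. Our upper bounds use a cancellation identity familiar from zero-sum polymatrix games \cite{CCDP}.

\subsection*{Our Contributions:}

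Throughout, there is one announcer, both sides of a front value it equally, information is complete, and a player's payoff is the value it wins. Unless stated otherwise, there is one round of announcements, answered simultaneously.

First, we consider a weak announcer whose opponents have no other fronts, and which may divide its fronts into battlefields as it likes. We determine its optimal payoff in every instance, up to a factor that tends to one as its budget shrinks (Theorem~\ref{thm:star}). Against $d$ identical opponents, it multiplies its payoff by nearly $d$.

Second, we classify all conflict graphs (Theorem~\ref{thm:graphs}). The factor gained by announcing is unbounded over budgets and values exactly when a simple path with three edges starts at the announcer. On every other graph, the largest factor lies between $d$ and $d+1$, where $d$ is the announcer's degree. In particular, it is $2$ in the three-player setting of \cite{CPM}, and it becomes infinite when that path is extended by one player.

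Third, we prove a one-third law (Theorem~\ref{thm:third}). In any network, an announcer whose share of the total value is $s$ without announcements obtains a share of at most $\frac13+7s^{1/3}$ with them. The constant $\frac13$ is sharp, even for an announcer with an arbitrarily small budget. For a vanishing budget and a fixed number of players, additional rounds do not raise it.

These gains cannot be attributed to commitment alone. Committing to an arbitrary randomized allocation, with no public answers, at most doubles the announcer's payoff in any network (Theorem~\ref{thm:commit}).

\section{Preliminaries: General Lotto Games on Networks}

In a General Lotto game, two players simultaneously choose random allocations of force to a finite set of battlefields. Each player's expected total allocation may not exceed its budget. Define
\[
L(a,b)=\begin{cases}\dfrac{a}{2b}, & 0\le a\le b,\ b>0,\\[6pt] 1-\dfrac{b}{2a}, & a>b\ge 0,\end{cases}
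\qquad\qquad L(0,0)=\frac12 .
\]

\begin{prop}[General Lotto payoffs \cite{Hart,KR21}]\label{prop:lotto}
Suppose the battlefields have total value $v$ and the budgets are $a,b>0$. The player with budget $a$ wins expected value $vL(a,b)$ in equilibrium, and has a strategy that guarantees this amount.
\end{prop}

The payoff used in \cite{CPM} is the value won minus the value lost. It is an increasing affine function of ours, so it gives the same equilibria. All ratios below refer to the value won. Note that $L(a,b)+L(b,a)=1$. The function $L(\cdot,b)$ is nondecreasing and concave on $[0,\infty)$, and it is continuously differentiable when $b>0$.

A \emph{network game} has players $0,1,\dots,n$ with budgets $X_i>0$, and values $v_{ik}=v_{ki}\ge0$ for $i\ne k$. A pair with $v_{ik}>0$ is a \emph{front}, and the fronts are the edges of the \emph{conflict graph}. We write
\[
\phi_i=\sum_k v_{ik},\qquad \Phi=\frac12\sum_i\phi_i
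\]
for the value contested by player $i$ and the total value. Simultaneously, each player $i$ that has a front splits its budget into amounts $x_{ik}\ge0$, one for each of its fronts. A General Lotto game is then played on every front, so player $i$ receives
\[
u_i(x)=\sum_k v_{ik}L(x_{ik},x_{ki}).
\]
An \emph{equilibrium} is a pure Nash equilibrium in the splits. For a star with two leaves, this is the coalitional game of \cite{KR12}.

We say that a profile $x$ is \emph{priced} by numbers $\lambda_i\ge0$ if, on every front and for both of its endpoints,
\begin{equation}\label{eq:priced}
v_{ik}L(z,x_{ki})\le v_{ik}L(x_{ik},x_{ki})+\lambda_i(z-x_{ik})\qquad\text{for all } z\ge0 .
\end{equation}

Player $0$ will be the announcer. Let $N$ be the set of its neighbors, and assume $d=|N|\ge1$. We measure its relative strength by
\[
\theta=\frac{X_0}{\min_{j\in N}X_j}.
\]

\begin{lem}\label{lem:prices}
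Every network game has an equilibrium. Every equilibrium $x$ is priced by some $\lambda$, and the following hold.
\begin{enumerate}
\item[(a)] On every front, $\lambda_ix_{ik}=\lambda_kx_{ki}=w_{ik}$, where $w_{ik}:=v_{ik}\min\{L(x_{ik},x_{ki}),L(x_{ki},x_{ik})\}$. In particular, $\lambda_iX_i=\sum_kw_{ik}\le\min\{u_i(x),\phi_i/2\}$.
\item[(b)] If $J\subseteq N$ and $x_{0j}\le\delta X_j$ for all $j\in J$, then player $0$ wins at most $\sqrt\delta\,\Phi$ in total on its fronts with $J$.
\end{enumerate}
\end{lem}
See Appendix A for the proof.

We call the payoff of player $0$ in an equilibrium of the network game a \emph{nominal payoff}, and denote it by $\nom$. It is positive, but it need not be unique.

\section{Pre-commitments in a One-versus-Many Setting}

We first define the announcement game on an arbitrary network. It has three stages.
\begin{enumerate}
\item The announcer names finitely many disjoint battlefields on its fronts and pre-commits a nonnegative force to each. Let $p_j\le v_{0j}$ and $t_j$ be the total value and total force announced on its front with $j$. Its \emph{reserve} is $Y=X_0-\sum_jt_j$, which must be nonnegative.
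\item The neighbors answer simultaneously. Each calls or folds on every battlefield announced on its front. A call wins the battlefield and costs the force placed there. A fold gives the battlefield to the announcer. The total cost $c_j$ of player $j$'s calls may not exceed $X_j$.
\item The answers become public, and the network game is played with what remains. The announcer has budget $Y$, neighbor $j$ has budget $X_j-c_j$, and their front has value $r_j=v_{0j}-p_j$. A player with no budget forfeits its remaining fronts, which are removed from the game. If both sides of a front have no budget, they share it equally.
\end{enumerate}

Since Lotto payoffs depend only on the total value of a front, we let the announcer divide a front into battlefields as it wishes. Our upper bounds therefore also hold for any fixed set of battlefields. Our constructions use at most three battlefields per front.

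A \emph{continuation equilibrium} of an announcement consists of a Stage 3 equilibrium for every profile of answers, together with a possibly mixed Nash equilibrium of the resulting finite game in Stage 2. One exists by Lemma~\ref{lem:prices} and Nash's theorem. We write $\pi$ for the announcer's expected payoff in a continuation equilibrium of an announcement. The announcer \emph{secures} an amount if some announcement gives it at least that amount in every continuation equilibrium.

Our results do not depend on equilibrium selection. Upper bounds hold for every $\pi$, lower bounds concern secured amounts, and $\nom$ may be any nominal payoff.

Now suppose the conflict graph is a star centered at the announcer. This is the coalitional game with the common adversary as the announcing player. Define the \emph{ratio} of a leaf to be the value of its front divided by its budget, $\rho_j=v_{0j}/X_j$. Number the leaves so that $\rho_1\ge\dots\ge\rho_d$. If $\theta\le1$, the announcer's payoff is linear in its split, and $\nom=\rho_1X_0/2$.

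\begin{thm}\label{thm:star}
Suppose the conflict graph is a star centered at the announcer, the fronts are divisible as above, and $\theta\le1$. Let
\[
K=\max_{1\le m\le d}\frac{m\rho_m}{\rho_1}.
\]
The announcer secures every amount smaller than $K\nom/(1+\theta/2)$. If $\theta<1$, then every announcement gives $\pi\le K\nom/(1-\theta)$.
\end{thm}
See Appendix B for the proof.

The optimal gain factor thus tends to $K$ as $\theta\to0$. The announcer faces a monopolist's trade-off: it can collect from $m$ opponents, but only at the rate set by the least attractive of them. With two opponents and $\theta\le 1$, it gains whenever $2\rho_2/\rho_1>1+\theta/2$. With $d$ identical opponents, each exactly as strong as the announcer, its nominal payoff is $\Phi/(2d)$ and it secures nearly $\Phi/3$.

\begin{rem}
It is observed in \cite{CPM} that a min-max argument does not apply to the call-or-fold protocol, although with one opponent the weaker player still gains nothing. Theorem~\ref{thm:star} shows how much this matters with several opponents. Taken together, the leaves play a constant-sum game against the announcer. When $\theta<1$, they would hold it to $\rho_1Y/(2(1-\theta))\le\nom/(1-\theta)$ if they all called. They lose up to $d$ times as much because none of them wants to be the one that is weakened.
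\end{rem}

\section{The Network Setting}

In a general network, an opponent that calls may also be attacked by third parties. We first show that commitment by itself has limited value, and then quantify the value of public answers.

\subsection{Commitment without public answers}

Replace Stages 1--3 by the following game. The announcer publicly commits to any probability distribution over allocations to its battlefields, with expected total at most $X_0$. It loses ties. The other players then simultaneously choose their splits and their Lotto strategies against the announcer. Every other front pays according to $L$, as before.

\begin{thm}\label{thm:commit}
In any network, for any such commitment and any equilibrium (in pure splits) of the other players, the announcer receives at most $2\nom$. If none of its neighbors has another front, it receives at most $\nom$.
\end{thm}

\begin{proof}
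Let $x$ be a nominal equilibrium with prices $\lambda$. Let $x'$ be the splits after the commitment, where $x'_{0j}$ is the announcer's expected force against $j$. Each player $i\ne0$ could use the split $x_i$ together with the strategy of Proposition~\ref{prop:lotto}. Hence these players receive in total at least
\[
\sum_{j\in N}v_{0j}L(x_{j0},x'_{0j})+\sum_{i,k\ne0}v_{ik}L(x_{ik},x'_{ki}),
\]
where the second sum is over ordered pairs. The first sum is at least $\phi_0-\nom$, because $x_0$ is a best response to $x_{-0}$. Put $\Psi=\Phi-\phi_0$. By \eqref{eq:priced}, the second sum is
\[
2\Psi-\sum_{i,k\ne0}v_{ik}L(x'_{ki},x_{ik})\ \ge\ \Psi-\sum_{k\ne0}\lambda_k\sum_{i\ne0}(x'_{ki}-x_{ki})\ \ge\ \Psi-\sum_{k\in N'}\lambda_kx_{k0},
\]
where $N'$ is the set of neighbors that have another front. All payoffs add up to $\Phi$. So the announcer receives at most $\nom+\sum_{k\in N'}w_{0k}$, and Lemma~\ref{lem:prices}(a) gives both claims.
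\end{proof}

\subsection{Conflict graphs with bounded gain}

We return to the three-stage game. Let $G$ be a graph on the players in which the announcer has degree $d\ge1$. Define
\[
\Gamma(G)=\sup\frac{\pi}{\nom}.
\]
The supremum is over all network games whose conflict graph is a subgraph of $G$ and gives the announcer a neighbor, over all announcements, and over all equilibria.

\begin{thm}\label{thm:graphs}
If $G$ contains a simple path with three edges that starts at the announcer, then $\Gamma(G)=\infty$, even if only one battlefield may be announced. Otherwise,
\[
\max\{2,d\}\le\Gamma(G)\le d+1 .
\]
If $G$ is a star centered at the announcer, then $\Gamma(G)=\max\{2,d\}$. All the lower bounds are approached by amounts that the announcer secures.
\end{thm}
See Appendix C for the proof, and Figure~\ref{fig:graphs} for examples.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85,p/.style={circle,draw,fill=white,inner sep=2.2pt},a/.style={circle,draw,fill=black,inner sep=2.2pt}]
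\draw (0,0)--(-1,1) (0,0)--(0,1) (0,0)--(1,1);
\node[a] at (0,0){}; \node[p] at (-1,1){}; \node[p] at (0,1){}; \node[p] at (1,1){};
\node at (0,-0.8){(a) $\Gamma=3$};
\draw (4.5,0)--(3.5,0.9)--(3,1.7) (3.5,0.9)--(4,1.7) (4.5,0)--(4.9,1)--(5.9,1)--cycle;
\node[a] at (4.5,0){}; \node[p] at (3.5,0.9){}; \node[p] at (3,1.7){}; \node[p] at (4,1.7){}; \node[p] at (4.9,1){}; \node[p] at (5.9,1){};
\node at (4.5,-0.8){(b) $3\le\Gamma\le4$};
\draw (7.4,0.5)--(9.4,0.5);
\node[a] at (7.4,0.5){}; \node[p] at (8.4,0.5){}; \node[p] at (9.4,0.5){};
\node at (8.4,-0.8){(c) $\Gamma=2$};
\draw (11,0.5)--(14,0.5);
\node[a] at (11,0.5){}; \node[p] at (12,0.5){}; \node[p] at (13,0.5){}; \node[p] at (14,0.5){};
\node at (12.5,-0.8){(d) $\Gamma=\infty$};
\end{tikzpicture}
\caption{The largest gain factor on four conflict graphs. The announcer is the black vertex. Graph (c) is the three-player setting of \cite{CPM}.}
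\label{fig:graphs}
\end{figure}

On the path with three edges, the announcer borrows its threat. Its neighbor faces an enemy that is nearly indifferent between two targets. A very small call tips that enemy toward the neighbor, so the neighbor folds. This construction needs a near-tie among the other players' parameters. In Theorem~\ref{thm:star}, the announcer creates the near-tie itself by conceding battlefields.

\subsection{The one-third law}

Since the gain factor can be unbounded, we next ask what share of the total value a weak announcer can take.

We also consider \emph{multi-round procedures}. These replace Stages 1 and 2 by finitely many rounds of pre-commitments and answers, in any order, where later moves may depend on earlier ones. The total force announced is at most $X_0$, and each neighbor may call whatever it can afford. Stage 3 is then played in equilibrium after every history, and the neighbors' answering strategies are best responses.

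\begin{thm}\label{thm:third}
\leavevmode
\begin{enumerate}
\item[1)] In every network, every announcement in the three-stage game gives
\[
\frac{\pi}{\Phi}\le\frac13+7\left(\frac{\nom}{\Phi}\right)^{1/3}.
\]
\item[2)] In every network with $\theta\le1/2$, the announcer's expected payoff under any multi-round procedure is at most $\left(\frac13+4n\theta^{1/4}\right)\Phi$.
\item[3)] The constant $\frac13$ is sharp in both statements. For every $\gamma>0$, there is a network with $\nom\le\gamma\Phi$ and $n\theta^{1/4}\le\gamma$ in which the announcer secures $\left(\frac13-\gamma\right)\Phi$ in the three-stage game.
\end{enumerate}
\end{thm}
See Appendix D for the proof.

The bound in 1) does not depend on the number of players, the graph or the budgets. Its main ingredient is a stability property of equilibria. A small loss of budget can cost a player a great deal. However, up to a small error, it costs no more than the player's winnings in excess of one half on the fronts where it was stronger. Each front has at most one stronger side. Hence all the threats together are worth at most about half of the value that was not announced. The value $F$ collected through folds then satisfies $F\le(\Phi-F)/2$, up to the same error.

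\section{Conclusion and future work}

We quantified the value of public pre-commitments for a single announcer in networks of General Lotto games. Commitment alone at most doubles the announcer's payoff. Forcing opponents to answer in public can multiply it by the number of opponents, or by an unbounded factor when a path with three edges starts at the announcer. In one round, an otherwise negligible player can take up to one third of the total value.

Two questions remain open. For graphs of bounded gain that are not stars and have $d\ge2$, we do not know where $\Gamma(G)$ lies in $[d,d+1]$. We also do not know whether the one-third bound survives several rounds when only the nominal share, and not the budget, is assumed to be small.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Equilibria and Prices}

\begin{proof}[Proof of Lemma \ref{lem:prices}]
For existence we use Reny's theorem \cite{Reny}, as is done for other conflict networks in \cite{XZZ}. Consider a game with compact convex strategy sets and bounded payoffs that are quasiconcave in the player's own strategy. It has a pure equilibrium if the sum of the payoffs is upper semicontinuous and the game is payoff secure. Payoff security means that, for every $x$, $i$ and $\varepsilon>0$, some strategy gives player $i$ at least $u_i(x)-\varepsilon$ against all profiles near $x_{-i}$.

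Here each payoff is concave in the player's own split, and the payoffs add up to $\Phi$. Let $\bar x_i$ be the combination of $x_i$ and the equal split, with weights $1-\eta$ and $\eta$. By concavity, $u_i(\bar x_i,x_{-i})\ge(1-\eta)u_i(x)$. The function $u_i(\bar x_i,\cdot)$ is continuous because $\bar x_i$ is positive on every front. So the game is payoff secure.

Let $x$ be an equilibrium. No front has $x_{ik}=x_{ki}=0$. Otherwise $\bar x_i$ would gain $v_{ik}/2$ on that front and lose at most $\eta\phi_i$ elsewhere. Hence $u_i(\cdot,x_{-i})$ is continuously differentiable near $x_i$. The first-order conditions give $\lambda_i\ge0$ such that
\[
v_{ik}\,\partial_1L(x_{ik},x_{ki})\le\lambda_i,\qquad\text{with equality if }x_{ik}>0 .
\]
Concavity then gives \eqref{eq:priced}. For a player with no fronts we take $\lambda_i=0$. Part (a) follows from the identity $a\,\partial_1L(a,b)=\min\{L(a,b),L(b,a)\}$, valid for $(a,b)\ne(0,0)$.

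For (b), fix $j\in J$ and write $v=v_{0j}$, $y=x_{0j}$ and $a=x_{j0}$. We claim that $vL(y,a)\le\sqrt{2vy\lambda_j}$. If $y=0$, the left side is zero. If $0<y\le a$, then $\lambda_j\ge vy/(2a^2)$, so the right side is at least $vy/a$. If $y>a$, then $\lambda_j\ge v/(2y)$, so the right side is at least $v$. This proves the claim.

By (a), $2y\lambda_j\le\delta\phi_j$. The Cauchy--Schwarz inequality now bounds the total winnings by
\[
\sum_{j\in J}\sqrt{\delta v_{0j}\phi_j}\le\sqrt{\delta\phi_0(2\Phi-\phi_0)}\le\sqrt\delta\,\Phi.\qedhere
\]
\end{proof}

We will also apply Lemma~\ref{lem:prices} in Stage 3, to the fronts that are not forfeited. Values there are no larger than the original ones. So the bounds remain valid with the Stage 3 budgets and the original $\phi_i$ and $\Phi$.

\subsection{The One-versus-Many Setting}

The following lemma underlies our main constructions. The center of the star in it may be the announcer or a third party.

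\begin{lem}\label{lem:ladder}
Consider an announcement that places positive force on exactly one battlefield against each of the neighbors $j_1,\dots,j_m$, and on no other battlefield. Suppose the following hold for every profile of answers.
\begin{enumerate}
\item[(i)] The Stage 3 fronts form a star. Its center has a fixed budget $B>0$. Its leaves are $j_1,\dots,j_m$ and one more player, the decoy, and every leaf has budget at least $B$.
\item[(ii)] In Stage 3 the decoy has ratio $\sigma_0$. Player $j_l$ has ratio less than $\sigma_0$ if it folds on the battlefield with positive force, and ratio $\sigma_l$ if it calls, where $\sigma_0<\sigma_1<\dots<\sigma_m$.
\item[(iii)] Each battlefield with positive force has value at most $\sigma_0B/2$.
\end{enumerate}
Then, in every continuation equilibrium, all $m$ players fold on these battlefields, and the center wins $\sigma_0B/2$ from the decoy.
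\end{lem}

\begin{proof}
By (i), the center's Stage 3 payoff is linear in its split, and the coefficient of each leaf is half its ratio. By (ii), the largest ratio is always attained by a single leaf. So Stage 3 has a unique equilibrium, in which the center sends all of $B$ against that leaf. Answers on battlefields with zero force do not affect it.

Suppose that $j_{l+1},\dots,j_m$ fold with probability one, which is vacuous for $l=m$. If $j_l$ folds, it is not attacked in Stage 3. If it calls, it has the largest ratio and loses $\sigma_lB/2$ in Stage 3. By (iii), this exceeds the value it gains by calling. So $j_l$ also folds with probability one. The claim follows by downward induction on $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
\emph{Lower bound.} Fix $m$, put $\rho=\rho_m/(1+\theta/2)$, and take $\eta>0$ small. For $j=2,\dots,m$, define $t_j$ by $X_j/(X_j-t_j)=1+j\eta$. Let $Y=X_0-\sum_{j=2}^mt_j$, so that $Y\to X_0$ as $\eta\to0$. Consider the following announcement.
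\begin{itemize}
\item Against leaf $1$, the announcer leaves value $r_1=(1+\eta)\rho X_1$ unannounced.
\item Against leaf $j\in\{2,\dots,m\}$, it leaves $r_j=\rho X_j$ unannounced, and places force $t_j$ on a battlefield of value $\rho Y/2$.
\item It announces all remaining value, on all of its fronts, with zero force.
\end{itemize}
This is feasible. We have $r_1\le v_{01}$ once $\eta\le\theta/2$, and for $2\le j\le m$,
\[
\rho X_j+\rho Y/2\le\rho X_j(1+\theta/2)=\rho_mX_j\le v_{0j}.
\]
Also $X_1\ge Y$ and $X_j-t_j\ge X_0-t_j\ge Y$. So Lemma~\ref{lem:ladder} applies with leaf $1$ as the decoy, $B=Y$ and $\sigma_0=(1+\eta)\rho$. The announcer receives at least $m\rho Y/2$. As $\eta\to0$, this tends to $(m\rho_m/\rho_1)\,\nom/(1+\theta/2)$.

\emph{Upper bound.} Let $\theta<1$ and fix an announcement. Every leaf can afford to call everything, and it always keeps a positive budget of at least $Y$. So in Stage 3 the announcer attacks only leaves that maximize $r_j/(X_j-c_j)$. Let
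\[
\rho=\max_j\frac{r_j}{X_j},\qquad M=\Big\{j:\frac{r_j}{X_j}\ge(1-\theta)\rho\Big\}.
\]
A leaf $j\notin M$ has $r_j/(X_j-c_j)<\rho$ whatever it answers, so it is never attacked. By calling everything it loses nothing. A leaf $j\in M$ that calls everything loses at most
\[
\frac{r_jY}{2(X_j-t_j)}\le\frac{r_j(X_0-t_j)}{2(X_j-t_j)}\le\frac{r_jX_0}{2X_j}\le\frac{\rho X_0}{2}.
\]
No leaf's expected loss in equilibrium exceeds these amounts, and $\pi$ is the sum of the leaves' expected losses. Hence $\pi\le|M|\rho X_0/2$. Every $j\in M$ has $\rho_j\ge(1-\theta)\rho$, so $\rho\le\rho_{|M|}/(1-\theta)$. This gives $\pi\le K\nom/(1-\theta)$.
\end{proof}

\subsection{Conflict Graphs with Bounded Gain}

\begin{exmp}\label{ex:borrow}
Fix $m\ge1$, $\eta\in(0,1)$ and $0<\varepsilon\le\eta/m$. The players are the announcer, its neighbors $1,\dots,m$, a player $h$ and a decoy $e$. For $j=1,\dots,m$, the fronts and budgets are
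\[
v_{0j}=\frac{1-\eta}{2},\qquad v_{jh}=v_{eh}=1,\qquad X_j=1+\varepsilon,\qquad X_e=1,\qquad X_h=1-\eta .
\]
The announcer has budget $X_0=\sum_{j=1}^m(j+1)\varepsilon$. It announces its whole front with $j$ as one battlefield, with force $(j+1)\varepsilon$.

In Stage 3, player $j$ has ratio $1/(1+\varepsilon)$ if it folds and $1/(1-j\varepsilon)$ if it calls. So Lemma~\ref{lem:ladder} applies with center $h$, $B=1-\eta$ and $\sigma_0=1$. The announcer secures $m(1-\eta)/2$, out of a total value $\Phi=m+1+m(1-\eta)/2$.

On the other hand, $\theta\le X_0$, and Lemma~\ref{lem:prices}(b) gives $\nom\le\sqrt{X_0}\,\Phi$. For fixed $m$ and $\eta$, both $\theta$ and $\nom$ tend to zero as $\varepsilon\to0$.
\end{exmp}

The next lemma says that, on a single front, an affordable pre-commitment is neutralized by calling everything or by folding everything. In substance it is due to \cite[Theorem 1]{CPM} and \cite[Theorem 2.1]{PCKAM}. We include a short proof of the form we need.

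\begin{lem}\label{lem:front}
For $0\le p\le1$ and $0\le t\le\min\{Z,a\}$,
\[
\min\big\{(1-p)L(Z-t,a-t),\ p+(1-p)L(Z-t,a)\big\}\le L(Z,a).
\]
\end{lem}

\begin{proof}
If $Z\le a$, then $L(Z-t,a-t)\le L(Z,a)$. If $a=0<Z$, the right side is $1$. So let $0<a<Z$, and put $y=Z-t$ and $D=Z-a\in(0,y]$.

The first term equals $(1-p)(y+D)/(2y)$, and $L(Z,a)=(a+2D)/(2Z)$. If the first term exceeds $L(Z,a)$, then
\[
1-p>\frac{y(a+2D)}{Z(y+D)}.
\]
The second term equals $1-(1-p)L(a,y)$, and $L(Z,a)=1-a/(2Z)$. It therefore suffices to show
\[
2y(a+2D)L(a,y)\ge a(y+D).
\]
For $a\le y$, this reads $a+D\ge y$, which holds because $a+D=Z$. For $a>y$, it reads
\[
(a+2D)y(2a-y)-a^2(y+D)\ge0 .
\]
The left side is affine in $D$. It equals $ay(a-y)\ge0$ at $D=0$, and $y^2(3a-2y)\ge0$ at $D=y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graphs}]
\emph{Lower bounds.} For $m=1$, the conflict graph of Example~\ref{ex:borrow} is the path $0,1,h,e$, and one battlefield is announced. Letting $\varepsilon\to0$ gives $\Gamma(G)=\infty$ whenever $G$ contains such a path.

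Every $G$ contains a star with $d$ leaves centered at the announcer. Theorem~\ref{thm:star}, with identical leaves and $\theta\to0$, gives $\Gamma(G)\ge d$. Finally, as in \cite{PCKAM}, take a single front with $X_0$ slightly larger than $X_1$, and announce the whole front with force $X_0$. The opponent cannot call. The nominal payoff is close to half the value of the front, so $\Gamma(G)\ge2$.

\emph{Structure of the graph.} Now take an instance whose conflict graph has no simple path with three edges starting at $0$. The claimed upper bounds are nondecreasing in $d$, so we may let $d$ be the announcer's degree in this instance.

Delete vertex $0$, and consider the component of a neighbor $j$. No simple path with two edges starts at $j$ in this component. So it is a star centered at $j$, possibly with no leaves. If it contains a second neighbor $k$, it is also a star centered at $k$, and hence a single edge. Each such component is therefore of one of two types.
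\begin{enumerate}
\item[(I)] One neighbor $j$, together with players whose only front is with $j$.
\item[(II)] Two neighbors $j$ and $k$, whose only fronts are with each other and with $0$.
\end{enumerate}

\emph{A guarantee for each neighbor.} Let $x$ be a nominal equilibrium with prices $\lambda$, and put $a_j=x_{j0}$. Fix an announcement and a continuation equilibrium. Define
\[
S=\{j\in N:t_j>a_j\},\qquad Z=X_0-\sum_{j\in S}t_j,\qquad
\ell_j=\begin{cases}v_{0j},&j\in S,\\ v_{0j}L(Z,a_j),&j\in N\setminus S.\end{cases}
\]
We claim that each $j\in N$ has expected payoff at least
\begin{equation}\label{eq:guarantee}
v_{0j}-\ell_j+\sum_{k\ne0}v_{jk}L(x_{jk},X_k).
\end{equation}
In Stage 3, a player that assigns at least $z$ to a front wins at least the fraction $L(z,W)$ of it, if its opponent's budget is at most $W$. This remains true under the forfeit rule.

A player $j\in S$ can fold everything and then assign at least $x_{jk}$ to each front with $k\ne0$. This gives \eqref{eq:guarantee}.

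A player $j\notin S$ can keep the same amounts for those fronts. On its front with the announcer, it can either call everything and assign $a_j-t_j$, or fold everything and assign $a_j$. The announcer's reserve is at most $Z-t_j$. By Lemma~\ref{lem:front} with $p=p_j/v_{0j}$, one of the two options limits its loss on this front to $\ell_j$, whatever the others answer. This proves \eqref{eq:guarantee}.

\emph{The announcer's winnings.} In a component of type (I), every other opponent $k$ of $j$ always uses $X_k$ against $j$. By \eqref{eq:priced}, the winnings of $j$ on those fronts never exceed
\[
\sum_{k\ne0}v_{jk}L(x_{jk},X_k)+\lambda_ja_j .
\]
Comparing this with \eqref{eq:guarantee}, the announcer wins at most $\ell_j+w_{0j}$ from $j$ in expectation. If $j$ has no other front, it wins at most $\ell_j$.

In a component of type (II), we have $X_k=x_{kj}+a_k$. So \eqref{eq:priced} for player $k$ gives
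\[
v_{jk}L(x_{jk},X_k)\ge v_{jk}L(x_{jk},x_{kj})-w_{0k},
\]
and the same holds with $j$ and $k$ exchanged. By \eqref{eq:guarantee}, the two players together receive at least
\[
v_{0j}+v_{0k}+v_{jk}-(\ell_j+\ell_k+w_{0j}+w_{0k}).
\]
The announcer therefore wins at most $\ell_j+\ell_k+w_{0j}+w_{0k}$ from them.

Summing over the components and using Lemma~\ref{lem:prices}(a), we obtain
\begin{equation}\label{eq:sum}
\pi\le\sum_{j\in N}\ell_j+\nom,\qquad\text{and for a star,}\qquad\pi\le\sum_{j\in N}\ell_j .
\end{equation}

\emph{Comparison with the nominal payoff.} Let $V=\sum_{i\in S}v_{0i}$. In the nominal game, the announcer could assign $t_i>a_i$ to each $i\in S$, and the remaining $Z$ to any one front. Hence
\[
\nom\ge V/2,\qquad\text{and}\qquad\nom\ge V/2+\ell_j\quad\text{for each }j\in N\setminus S .
\]
If $|N\setminus S|\ge2$, summing the second inequality over $j$ gives $\sum_{j\in N}\ell_j\le d\,\nom$. Otherwise, the inequalities give $\sum_{j\in N}\ell_j\le2\nom$.

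With \eqref{eq:sum}, this proves the bound $\max\{2,d\}$ for stars, and the bound $d+1$ whenever $d\ge2$. Finally, let $d=1$ and $N=\{j\}$. If $j\in S$, then $\pi\le V\le2\nom$. If $j\notin S$, then $\ell_j\le\nom$, and \eqref{eq:sum} gives $\pi\le2\nom$.
\end{proof}

\subsection{The One-Third Law}

Example~\ref{ex:borrow} shows that a small change in a budget can change equilibrium payoffs by a large amount. The next lemma limits how far they can fall.

\begin{lem}\label{lem:stable}
Let $x$ and $x'$ be profiles on the same fronts, priced by $\lambda$ and $\lambda'$. Suppose that $\tau_i:=\sum_k(x_{ik}-x'_{ik})\ge0$ for every $i$, and put $\Delta=\sum_i\lambda'_i\tau_i$. Then, for every player $j$,
\[
u_j(x')\ge\sum_kv_{jk}\min\Big\{L(x_{jk},x_{kj}),\frac12\Big\}-\Delta-\sqrt{\phi_j\Delta/2}.
\]
\end{lem}

\begin{proof}
For each ordered pair $(i,k)$ that forms a front, let
\[
R_{ik}=v_{ik}L(x_{ik},x_{ki})-v_{ik}L(x'_{ik},x_{ki})+\lambda_i(x'_{ik}-x_{ik}).
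\]
Define $R'_{ik}$ in the same way, with $(x,\lambda)$ and $(x',\lambda')$ exchanged. All these numbers are nonnegative by \eqref{eq:priced}. Since $L(a,b)+L(b,a)=1$, the terms involving $L$ cancel in $R_{ik}+R_{ki}+R'_{ik}+R'_{ki}$. Therefore
\begin{equation}\label{eq:regret}
\sum_{(i,k)}(R_{ik}+R'_{ik})=\sum_i(\lambda'_i-\lambda_i)\tau_i\le\Delta .
\end{equation}
Summing the inequalities $R'_{jk}\ge0$ over $k$ gives
\begin{equation}\label{eq:oldsplit}
u_j(x')\ge\sum_kv_{jk}L(x_{jk},x'_{kj})-\Delta .
\end{equation}

Fix a front $\{j,k\}$. Write $v=v_{jk}$, $a=x_{jk}$, $b=x_{kj}$, $b'=x'_{kj}$ and $\mu=v\min\{L(a,b),\frac12\}$. We claim that
\begin{equation}\label{eq:edge}
vL(a,b')\ge\mu-\sqrt{vR_{kj}/2}.
\end{equation}
If $a=0$, then $b>0$, since \eqref{eq:priced} fails for small $z>0$ when $a=b=0$. So $\mu=0$ and the claim is trivial. Let $a>0$ and $c=\max\{a,b\}$, so that $\mu=va/(2c)=vL(a,c)$. If $b'\le c$, the claim follows by monotonicity.

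Otherwise $b'=sc$ with $s>1$, and $vL(a,b')=\mu/s$. The function $\psi(z)=vL(z,a)-\lambda_kz$ is maximized on $[0,\infty)$ at $b$. Hence $\lambda_k\ge v\,\partial_1L(b,a)=\mu/c$, and
\[
R_{kj}=\psi(b)-\psi(b')\ge\psi(c)-\psi(sc)=\frac\mu s-\mu+\lambda_kc(s-1)\ge\frac{\mu(s-1)^2}{s}\ge\mu\Big(1-\frac1s\Big)^2 .
\]
Thus $\mu-\mu/s\le\sqrt{\mu R_{kj}}\le\sqrt{vR_{kj}/2}$, which proves \eqref{eq:edge}.

Now substitute \eqref{eq:edge} into \eqref{eq:oldsplit}. By \eqref{eq:regret} and the Cauchy--Schwarz inequality, $\sum_k\sqrt{v_{jk}R_{kj}/2}\le\sqrt{\phi_j\Delta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:third}]
\emph{Part 1).} Fix an announcement and a continuation equilibrium. Let $\delta\in(0,1]$ and $\kappa=\delta/(1+\delta)$, so that $\kappa\ge\delta/2$ and $\kappa=\delta(1-\kappa)$. For a realized profile of answers, let $y_j$ be the announcer's Stage 3 force against $j$, and let
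\[
H=\{j\in N:t_j+y_j>\kappa X_j\},\qquad J=\{j\in N:t_j\le\kappa X_j\}.
\]
The set $J$ does not depend on the answers, and it contains $N\setminus H$. We bound three parts of the announcer's payoff.

\emph{Fronts with $H$.} We have $\sum_{j\in H}\kappa X_j\le X_0$. So in the nominal game the announcer could assign $\kappa X_j$ to every $j\in H$, and win at least the fraction $L(\kappa X_j,X_j)=\kappa/2$ of each of these fronts. Hence
\begin{equation}\label{eq:heavy}
\sum_{j\in H}v_{0j}\le\frac{2\nom}{\kappa}\le\frac{4\nom}{\delta}.
\end{equation}

\emph{Stage 3 winnings outside $H$.} A neighbor $j\notin H$ has a Stage 3 budget of at least $(1-\kappa)X_j>0$, and $y_j$ is at most $\delta$ times that budget. By Lemma~\ref{lem:prices}(b), the announcer wins at most $\sqrt\delta\,\Phi$ from these neighbors in Stage 3.

\emph{Folds by $J$.} Let $f_j$ be the value on which $j$ folds, and put $F=\mathbb E\sum_{j\in J}f_j$. Fix $j\in J$ and a profile of answers, with Stage 3 equilibrium $x$. Let $x'$ be the Stage 3 equilibrium that is played if $j$ instead calls everything and the other answers are unchanged.

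Player $j$ keeps a positive budget in both cases, so the same fronts are forfeited. On the remaining fronts, only the budget of $j$ differs. It falls by at most $t_j$, which is at most $\delta$ times its new budget. By Lemma~\ref{lem:prices}(a), Lemma~\ref{lem:stable} applies with $\Delta\le\delta\phi_j/2$. So the change of answer lowers the Stage 3 payoff of $j$ by at most
\begin{equation}\label{eq:threat}
\sum_k\tilde v_{jk}\Big(L(x_{jk},x_{kj})-\frac12\Big)^{+}+\sqrt\delta\,\phi_j ,
\end{equation}
where $\tilde v_{jk}$ are the values of the fronts contested in Stage 3.

The change also gains $f_j$. It is not profitable in expectation, so $\mathbb Ef_j$ is at most the expectation of \eqref{eq:threat}. For a given profile of answers, $x$ is the same for every $j$. On each front, at most one side wins more than half, and its excess is at most half the value. The Stage 3 fronts have total value at most $\Phi-\sum_jp_j\le\Phi-F$. Summing over $j\in J$ therefore gives
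\[
F\le\frac{\Phi-F}{2}+2\sqrt\delta\,\Phi,\qquad\text{that is,}\qquad F\le\frac\Phi3+\frac43\sqrt\delta\,\Phi .
\]

Adding \eqref{eq:heavy} and the other two bounds yields
\[
\pi\le\frac\Phi3+\frac73\sqrt\delta\,\Phi+\frac{4\nom}{\delta}.
\]
The choice $\delta=(\nom/\Phi)^{2/3}$ proves 1).

\medskip\noindent\emph{Part 2).} Put $\delta=2\theta\le1$. Let $x$ be an equilibrium of the network game obtained by deleting the announcer and its fronts. For $j\ne0$, let
\[
g_j=\sum_{k\ne0}v_{jk}\min\Big\{L(x_{jk},x_{kj}),\frac12\Big\}.
\]
One side of every front wins at least half of it, so $\sum_{j\ne0}g_j\ge(\Phi-\phi_0)/2$.

Consider any history of the procedure, and let $x'$ be its Stage 3 equilibrium, with prices $\lambda'$. Each neighbor $i$ keeps at least $X_i/2$. So both the cost $c_i$ of its calls and the force $x'_{0i}$ are at most $\delta$ times its remaining budget. By Lemma~\ref{lem:prices}(b), the announcer wins at most $\sqrt\delta\,\Phi$ in Stage 3.

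The restriction of $x'$ to the fronts that do not involve the announcer is still priced by $\lambda'$. Apply Lemma~\ref{lem:stable} to $x$ and this restriction. Here $0\le\tau_i\le c_i+x'_{i0}$ for $i\in N$, and $\tau_i=0$ otherwise. By Lemma~\ref{lem:prices}(a),
\[
\Delta\le\sum_{i\in N}\lambda'_ic_i+\sum_{i\in N}\lambda'_ix'_{i0}\le\delta\Phi+\sqrt\delta\,\Phi\le2\sqrt\delta\,\Phi .
\]
Hence, after every history, each player $j\ne0$ wins at least $g_j-3\delta^{1/4}\Phi$ on those fronts.

A neighbor can afford to call every pre-commitment made against it. If it does, it also wins at least $v_{0j}-\sqrt\delta\,\Phi$ on its front with the announcer. So every $j\ne0$ has expected payoff at least $v_{0j}+g_j-4\delta^{1/4}\Phi$. All payoffs add up to $\Phi$, so the announcer's expected payoff $\pi$ satisfies
\[
\pi\le\frac{\Phi-\phi_0}{2}+4n\delta^{1/4}\Phi .
\]
Since also $\pi\le\phi_0$, we obtain
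\[
\pi\le\frac\Phi3+\frac83\,n(2\theta)^{1/4}\Phi\le\Big(\frac13+4n\theta^{1/4}\Big)\Phi .
\]

\medskip\noindent\emph{Part 3).} In Example~\ref{ex:borrow}, the announcer secures the share
\[
\frac{m(1-\eta)/2}{m+1+m(1-\eta)/2}
\]
of the total value. Choose $m$ large and $\eta$ small so that this is at least $\frac13-\gamma$. Then $n=m+2$ is fixed, and for small enough $\varepsilon$ we have $\nom\le\gamma\Phi$ and $n\theta^{1/4}\le\gamma$.
\end{proof}

\end{document}
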